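# Exact Minimum Cuts with Unbalanced Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbalanced clusters are naturally separated by the smallest cut that leaves a fraction δ of the data on each side. This problem is NP-hard, and existing methods relax it or search over a few spectral partitions. We show that on data graphs it can be solved exactly. For the k-NN graph of a sample in any dimension d ≥ 2, we give a deterministic polynomial-time algorithm that almost surely returns a global minimizer for all large n, provided the true clusters have mass larger than δ. The algorithm sees only the graph. The same holds for the Cheeger cut when its optimum is unbalanced. Both results follow from a theorem about arbitrary weighted graphs with an isoperimetric inequality: one can compute a list of constant size in which every small cut is matched by a nearby cut of no greater value. The main step is an iteration on reweighted graphs that turns a mostly correct set into an entirely correct one.

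## 1 Introduction

When clusters are close together and of different sizes, Ratio-Cut (RCut) and normalized cut (NCut) can prefer a balanced cut to the density valley. Qian and Saligrama (2013) therefore proposed to minimize the cut value itself, subject to a lower bound on the cluster sizes. They run spectral clustering on a family of rank-modulated degree (RMD) graphs and keep the best admissible partition. Their analysis concerns the limiting value of a fixed cut, and does not say whether the optimum is found. Aksoylar et al. (2017) named the problem PCut and treated it as computationally intractable. Consistency theory has a similar gap. Optimal graph cuts converge to optimal continuum cuts (García Trillos et al., 2016; García Trillos, 2019), but these theorems take a global minimizer of an NP-hard problem as given.

On general graphs the classical approximation ratios are $O(\sqrt{\log n})$ for sparsest cut (Arora et al., 2009) and $O(\log n)$ for bisection (Räcke, 2008). Planar graphs admit exact quotient cuts (Park and Phillips, 1993) and a bisection scheme that loses a little in both cut value and balance (Fox et al., 2015). There are approximation schemes for dense graphs (see Deguchi et al., 2026) and constant-factor algorithms for random geometric graphs in the plane (Díaz et al., 2001). Flow-based methods improve a given partition, losing a factor that depends on its overlap with the target (Andersen and Lang, 2008; Orecchia and Zhu, 2014).

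The closest work is Arora et al. (2013). They obtain a $(1+\epsilon)$-approximate sparsest cut in time $2^{O(r)}\mathrm{poly}(n)$ when sets of size $n/r$ expand about $\sqrt{\log n\log r}$ times more than the optimum. On a $d$-dimensional grid this needs $r\gtrsim(\log n)^{d/2}$, so the time bound is superpolynomial for $d\ge3$. To our knowledge no exact polynomial-time algorithm was known for PCut or the Cheeger cut on $k$-NN graphs in dimension three or more.

We give such algorithms. They use only an isoperimetric inequality, and need no coordinates, planarity, eigenvalue gap or uniqueness of the optimum. Section 2 defines the problem and shows which exact questions remain hard. Section 3 describes the algorithm, and Section 4 states its guarantees on general graphs. Section 5 applies them to sampled data and to small cluster detection. Proofs are in the appendix.

## 2 Problem Definition

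Let data be drawn from a measure $\mu$ with density $f$ on a domain $\Omega\subset\mathbb R^d$. The continuous problem is to minimize a weighted perimeter over sizable sets:
$$P_\delta=\inf\{P(D):\ \delta\le\mu(D)\le1-\delta\},\qquad P(D)=\int_{\partial^*D\cap\Omega}f^{1-1/d}\,ds. \tag{1}$$
Here $\partial^*D$ is the reduced boundary, and $P(D)=\infty$ if $D$ does not have finite perimeter. The exponent is the one that arises for $k$-NN graphs. Following Qian and Saligrama, a minimizer is *$\alpha$-unbalanced* if its smaller side has mass $\alpha$.

For the discrete problem let $G=(V,E,w)$ be a connected graph on $n\ge2$ nodes with positive rational weights. Let $m$ be a probability measure on $V$ with positive rational masses, the least of which is $m_{\min}$. For disjoint $A,B$, let $w(A,B)$ be the weight of the edges between them. Put $\bar A=V\setminus A$, $\mathrm{Cut}(A)=w(A,\bar A)$ and $\mathrm{bal}(A)=\min\{m(A),m(\bar A)\}$. PCut is the problem
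$$\mathrm{OPT}(\delta)=\min\{\mathrm{Cut}(A):\ \mathrm{bal}(A)\ge\delta\}. \tag{2}$$

**Definition 1.** A *profile* is a summable nonincreasing sequence $\tau=(\tau_j)_{j\ge1}$ of positive rationals, computable in time polynomial in $j$. We write $T_j=\sum_{i\ge j}\tau_i$. The graph is *$\tau$-isoperimetric at scale $F$* if, for every $j\ge1$,
$$F\,m(A)\le\tau_j\,\mathrm{Cut}(A)\qquad\text{whenever } m(A)\le2^{-j}. \tag{3}$$

The scale $F$ will be the value of the cut we seek. The main example is the $\nu$-dimensional inequality
$$\mathrm{Cut}(A)\ge (F/\kappa)\,m(A)^{1-1/\nu}\qquad\text{for } 0<m(A)\le1/2, \tag{4}$$
with positive integers $\kappa,\nu$. It gives (3) with $\tau_j=\kappa2^{-\lfloor j/\nu\rfloor}$. Much weaker profiles, such as $\tau_j=\kappa/j^2$, are also allowed.

### 2.1 Graph Partitioning Algorithms

The usual algorithms aim at one of the two ratios
$$R=\min_{\emptyset\ne A\ne V}\frac{\mathrm{Cut}(A)}{m(A)m(\bar A)},\qquad h=\min_{\emptyset\ne A\ne V}\frac{\mathrm{Cut}(A)}{\mathrm{bal}(A)}.$$
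The first is RCut when $m$ is uniform and NCut when $m$ is proportional to degree. The second is the Cheeger cut. Isoperimetry alone does not make exact optimization easy.

**Proposition 1.** *Let $m$ be uniform and $\tau_j=16\cdot2^{-\lfloor j/2\rfloor}$.*

*(a) For each fixed rational $\delta\in(0,1/2]$, computing $\mathrm{OPT}(\delta)$ is NP-hard on graphs that are $\tau$-isoperimetric at scale $\mathrm{OPT}(\delta)$.*

*(b) Computing $R$ is NP-hard on graphs that are $\tau$-isoperimetric at scale $R$, even when every optimal set has $\mathrm{bal}=1/4$.*

In the instances of (a), the smaller side of the optimum has mass exactly $\delta$, so the constraint dictates the cut. The case of interest for clustering is $\alpha>\delta$, where the constraint only excludes outliers. We will see that this case is solvable exactly. By (b), RCut stays hard even for unbalanced optima.

### 2.2 Our Algorithm

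Suppose we knew sets $L\subseteq S\subseteq U$ around an optimal set $S$, with $m(U\setminus L)$ small. One minimum cut computation between $L$ and $\bar U$ would then give a set close to $S$ and at least as good. The difficulty is that a single wrong node in $L$ can destroy exactness. We remove all wrong nodes for sets of the following kind, where $M$ is a parameter fixed in Section 3.

**Definition 2.** A set $S$ is *almost minimal* if $\mathrm{Cut}(S)\le\mathrm{Cut}(Y)+M\,m(S\triangle Y)$ for all $Y\subseteq V$.

The complement of an almost minimal set is almost minimal. Given a set $K$ that lies mostly inside such an $S$, we slightly discount the edges inside $K$ and let its boundary retreat. When the retreat stops, little of the boundary of $S$ can remain in the discounted region. By isoperimetry the wrong mass has then halved. After logarithmically many halvings it is less than the mass of one node.

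Like the RMD method, our algorithm generates candidates from a family of graphs on one node set and compares them on the original graph. Here the family is chosen adaptively, and minimum cuts replace spectral clustering.

**Remark:** Several ingredients have known ancestors. Definition 2 and the halving scheme come from De Giorgi's regularity theory for minimal surfaces (see Maggi, 2012). That theory shrinks metric balls, and our discounts replace the balls. Letting the weights depend on the set being computed was suggested by the weak inverse mean curvature flow of Huisken and Ilmanen (2001). Shrinking a set by flows resembles the trimming of Saranurak and Wang (2019). Passing from an arbitrary set to an almost minimal one is the principle of Ekeland (1974). Step (1) below combines the reverse greedy rule analyzed by Chrobak et al. (2006), the duality between distance and congestion used by Räcke (2008), and the updates of Garg and Könemann (2007).

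## 3 Discounted Graphs: Main Steps

The input is $(G,m)$, a profile $\tau$, a rational scale $F>0$ and a rational accuracy $\gamma\in(0,1)$. Choose an integer $q$ with $2^{-q}\le\gamma$ and $T_q\le\gamma/400$. Put $\varepsilon=2^{-q-2}$, choose $p\ge1$ with $T_p\le\varepsilon/32$, and set
$$r=2^{p+1},\qquad M=\frac{20F}{\gamma},\qquad \theta_j=\frac{10M\tau_j}{F}. \tag{5}$$
Thus $r$ depends only on $\tau$ and $\gamma$, and $\sum_{j\ge q}\theta_j\le1/2$. Each minimization in steps (2)–(4) is of a cut function plus a sum of node weights, so it is one minimum $s$–$t$ cut computation.

**(1) Coarse Partitions:** Start with $y_e=1$ on every edge, and repeat the following round.

- Give edge $e$ the length $y_e/w_e$. Begin with all nodes as centers, $Z=V$. While $|Z|>r$, delete the center whose deletion least increases $\sum_x m(x)\,\mathrm{dist}(x,Z)$.
- Send each node along a shortest path to a nearest center. The nodes sent to one center form a cell.
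- Let $\xi_e$ be the mass sent through $e$, and put $u_e=4F\xi_e/(\varepsilon w_e)$. Abort the run if $\sum_e y_eu_e>\sum_e y_e$.
- Record the partition into cells with weight $s=1/\max\{1,\max_eu_e\}$. Multiply each $y_e$ by $1+su_e$.

Stop once the recorded weights sum to at least $2\lceil\log_2(2|E|)\rceil$.

**(2) Smoothing:** For each union $A$ of cells of a recorded partition, let $A'$ minimize
$$\mathrm{Cut}(X)+(F/\varepsilon)\,m(X\triangle A)\quad\text{over } X\subseteq V. \tag{6}$$

**(3) Peeling:** Compute $L=\mathrm{Core}(A')$ and $U=V\setminus\mathrm{Core}(V\setminus A')$ as described in Section 3.1. Then $L\subseteq A'\subseteq U$. Keep the pair $(L,U)$ if $m(U\setminus L)\le2\gamma/5$.

**(4) Min-Cut Selection:** For each kept pair, minimize $\mathrm{Cut}(X)$ over $L\subseteq X\subseteq U$. Scan the minimizers of value at most $F$ in order of increasing value. Add $X$ to the output list $\mathcal L$ unless $m(X\triangle X')\le\gamma/2$ for some $X'$ already in the list.

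> **Algorithm 1: Listing Small Cuts**
> **Input:** $(G,m)$, $\tau$, $F$, $\gamma$.
> 1. Compute the coarse partitions.
> 2. Smooth every union of cells by (6).
> 3. Peel each smoothed set and its complement to get $(L,U)$.
> 4. Compute a minimum cut for each pair and remove near duplicates.
>
> **Output:** the pairs $(L,U)$ and the list $\mathcal L$.

### 3.1 Core Computation

For $X,B\subseteq V$ and $\theta\in(0,1/2]$ put
$$\Phi(X)=\mathrm{Cut}(X)-M\,m(X),\qquad \Phi_B(X)=\Phi(X)-\theta\,w(B\cap X,B\setminus X).$$
So $\Phi_B$ is $\Phi$ evaluated on the *discounted graph*, in which edges with both ends in $B$ are multiplied by $1-\theta$. Call $K$ *tight* if it minimizes $\Phi$ among its own subsets. Let $\mathrm{Tighten}(B)$ be any minimizer of $\Phi$ over subsets of $B$. It is tight.

For a tight set $K$, the procedure $\mathrm{Peel}(K,\theta)$ is:

1. Set $B=K$.
2. Let $X$ minimize $\Phi_B$ over subsets of $K$. If $\Phi_B(X)<\Phi(K)$, replace $B$ by $B\cap X$ and repeat this step.
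3. Return $\mathrm{Tighten}(B)$.

Note that $X$ always ranges over subsets of $K$. Only the discounted region $B$ shrinks.

To compute $\mathrm{Core}(A')$, set $K_q=\mathrm{Tighten}(A')$ and $K_{j+1}=\mathrm{Peel}(K_j,\theta_j)$. Return $K_j$ at the first $j\ge q$ with $2^{-j}<m_{\min}$.

## 4 Analysis

Below, "poly" denotes a fixed polynomial in the input length, and constant factors may depend on $\tau$ and $\gamma$. First we show that the peeled sets contain no wrong node.

**Theorem 2.** *Algorithm 1 is deterministic and runs in time $2^{O(r)}\mathrm{poly}$. Suppose $G$ is $\tau$-isoperimetric at scale $F$. Then every almost minimal set $S$ with $\mathrm{Cut}(S)\le F$ satisfies $L\subseteq S\subseteq U$ for some output pair $(L,U)$.*

Next we remove the restriction to almost minimal sets.

**Theorem 3.** *Suppose $G$ is $\tau$-isoperimetric at scale $F$. Then $|\mathcal L|\le2^{r+1}$, and for every $S\subseteq V$ with $\mathrm{Cut}(S)\le F$ there is $X\in\mathcal L$ with*
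$$\mathrm{Cut}(X)\le\mathrm{Cut}(S),\qquad m(X\triangle S)\le\gamma .$$

**Remark:**
(1) There is no error term in the cut value, and the size of the list does not depend on $n$.

(2) Summability is nearly necessary for such a list. The hypercube satisfies $\mathrm{Cut}(A)\ge|A|\log_2(n/|A|)$ (Harper, 1964), which gives (3) with $F=n/2$ and $\tau_j=1/(2j)$. Its $\log_2n$ coordinate cuts have value $F$ and mutual distance $1/2$. Hence for $\gamma<1/4$ no list of bounded size exists. The conclusion thus holds for $\tau_j\asymp j^{-1-\eta}$ with any $\eta>0$, and fails at $\eta=0$.

**Theorem 4.** *Fix $\tau$ and $\gamma$. The following can be done deterministically in polynomial time, with an exponent independent of $\tau$ and $\gamma$.*

*(a) If $G$ is $\tau$-isoperimetric at scale $\mathrm{OPT}(\delta)$, find $X$ with $\mathrm{Cut}(X)\le\mathrm{OPT}(\delta)$ and $\mathrm{bal}(X)\ge\delta-\gamma$. If some minimizer of (2) has $\mathrm{bal}\ge\delta+\gamma$, find an exact minimizer of (2).*

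*(b) If $G$ is $\tau$-isoperimetric at scale $h$ and some optimal Cheeger cut has $\mathrm{bal}\le1/2-\gamma$, find an exactly optimal Cheeger cut.*

*(c) If $G$ is $\tau$-isoperimetric at scale $R$, find $X$ with $\mathrm{Cut}(X)/(m(X)m(\bar X))\le(1+\gamma)R$.*

**Remark:**
(1) At $\delta=1/2$, part (a) gives a nearly balanced cut that costs no more than the minimum bisection.

(2) By Proposition 1, unless P = NP, the slack needed for exactness in (a) cannot be dropped, and (c) cannot be made exact.

(3) Our hypothesis is incomparable with that of Arora et al. (2013). They need an expansion gap of order at least $\sqrt{\log n}$ at one set size. We need a gap that grows as the sets shrink, with no dependence on $n$. This is what grids and data graphs provide.

## 5 Applications

### 5.1 Sampled Data

**Regularity conditions:** Let $d\ge2$ and let $\Omega$ be bounded, open and connected, with Lipschitz boundary. The density $f$ is continuous on $\Omega$ and bounded above and below by positive constants. We assume $k=k_n\le n^{1-a}$ for some $a\in(0,1)$, and $k/\log n\to\infty$. When $d=2$ we require $k/(\log n)^{3/2}\to\infty$.

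Let $G_n$ be the unweighted graph on the first $n$ points of an i.i.d. sample, in which two points are joined if either is among the $k$ nearest neighbors of the other. Let $m$ be uniform. We say that node sets $A_n$ *converge* to $D\subseteq\Omega$ if there are couplings $\pi_n$ of $m$ and $\mu$ with
$$\int\big(|x-y|+|\mathbf 1_{A_n}(x)-\mathbf 1_D(y)|\big)\,d\pi_n\to0 .$$
This is $TL^1$ convergence, and it implies $m(A_n)\to\mu(D)$.

**Theorem 5.** *There is a deterministic polynomial-time algorithm, whose only inputs are the abstract graph $G_n$ and a rational $\delta\in(0,1/2)$, such that the following hold almost surely under the regularity conditions.*

*(a) For all large $n$ its output $\hat X_n$ is feasible for (2), and $\mathrm{Cut}(\hat X_n)/\mathrm{OPT}(\delta)\to1$. Every subsequence of $(\hat X_n)$ has a further subsequence converging to a minimizer of (1).*

*(b) If both sides of every minimizer of (1) have mass larger than $\delta$, then $\hat X_n$ is an exact minimizer of (2) for all large $n$.*

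*(c) If no minimizer of $P(D)/\min\{\mu(D),1-\mu(D)\}$ has mass $1/2$, then the algorithm also returns an exactly optimal Cheeger cut of $G_n$ for all large $n$.*

**Remark:** Part (b) assumes only $\alpha>\delta$. In particular, it does not compare the depth of the valley with the imbalance. Qian and Saligrama show that RCut and NCut prefer a balanced cut when the valley is too shallow in that comparison.

### 5.2 Applications to Small Cluster Detection

Qian and Saligrama detect small clusters from flat stretches in the plot of cut value against $\delta$. One run of Algorithm 1 gives this plot. Let $\widehat{\mathrm{OPT}}(\delta)$ be the least cut value among members of $\mathcal L$ with $\mathrm{bal}\ge\delta$. By Theorem 3,
$$\mathrm{OPT}(\delta)\le\widehat{\mathrm{OPT}}(\delta)\le\mathrm{OPT}(\delta+\gamma)\qquad\text{whenever }\mathrm{OPT}(\delta+\gamma)\le F .$$
So a flat stretch $[\delta_1,\delta_2]$ of height at most $F$ is computed exactly on $[\delta_1,\delta_2-\gamma]$, together with an optimal partition.

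### 5.3 Comments

**Tuning Parameters:** The scale $F$ is found by trying powers of two. In Theorem 5 the profile and the accuracy are chosen from $n$ alone, so the algorithm need not know $d$, $f$ or $\alpha$.

**Time Complexity:** Step (1) takes $O(|E|\log n)$ rounds, and each round yields at most $2^r$ unions of cells. Each union costs $O(n+\log(1/m_{\min}))$ minimum cuts. Under (4) one can take $r\le(C\kappa\nu/\gamma)^{\nu^2+\nu}$ for an absolute constant $C$. The factor $2^r$ is far too large for practice, and we report no experiments. It is needed only to find a set within $\varepsilon$ of the target. If a heuristic such as RMD spectral clustering supplies a set within $\varepsilon$ of an almost minimal target, step (1) can be skipped.

## 6 Conclusions

The size-constrained minimum cut of a $k$-NN graph can be computed exactly in polynomial time, in every dimension $d\ge2$, when the true clusters are larger than the size threshold. The same is true of unbalanced Cheeger cuts. Both facts follow from isoperimetry, through a list of constant size that matches every small cut with no loss in value. Our results concern two-way partitions. Multiway partitions and a practical dependence on $\gamma$ remain open.

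## References

- C. Aksoylar, J. Qian and V. Saligrama (2017). Clustering and community detection with imbalanced clusters. *IEEE Trans. Signal Inf. Process. Netw.*; arXiv:1608.07605.
- L. Ambrosio, N. Fusco and D. Pallara (2000). *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford.
- R. Andersen and K. Lang (2008). An algorithm for improving graph partitions. *SODA*.
- S. Arora, R. Ge and A. K. Sinop (2013). Towards a better approximation for sparsest cut? *FOCS*; arXiv:1304.3365.
- S. Arora, S. Rao and U. Vazirani (2009). Expander flows, geometric embeddings and graph partitioning. *J. ACM*.
- M. Chrobak, C. Kenyon and N. Young (2006). The reverse greedy algorithm for the metric k-median problem. *Inf. Process. Lett.*
- K. Deguchi, K. Kawarabayashi and H. Mori (2026). EPTAS for hard graph cut problems for dense graphs. arXiv:2605.07265.
- J. Díaz, M. Penrose, J. Petit and M. Serna (2001). Approximating layout problems on random geometric graphs. *J. Algorithms*.
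- I. Ekeland (1974). On the variational principle. *J. Math. Anal. Appl.*
- K. Fox, P. Klein and S. Mozes (2015). A polynomial-time bicriteria approximation scheme for planar bisection. *STOC*; arXiv:1504.08008.
- G. Gallo, M. Grigoriadis and R. Tarjan (1989). A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.*
- N. García Trillos (2019). Variational limits of k-NN graph-based functionals on data clouds. *SIAM J. Math. Data Sci.*; arXiv:1607.00696.
- N. García Trillos, D. Slepčev, J. von Brecht, T. Laurent and X. Bresson (2016). Consistency of Cheeger and ratio graph cuts. *JMLR*.
- M. Garey, D. Johnson and L. Stockmeyer (1976). Some simplified NP-complete graph problems. *Theor. Comput. Sci.*
- N. Garg and J. Könemann (2007). Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*
- L. Harper (1964). Optimal assignments of numbers to vertices. *J. SIAM*.
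- G. Huisken and T. Ilmanen (2001). The inverse mean curvature flow and the Riemannian Penrose inequality. *J. Differential Geom.*
- K. Lang and S. Rao (2004). A flow-based method for improving the expansion or conductance of graph cuts. *IPCO*.
- F. Maggi (2012). *Sets of Finite Perimeter and Geometric Variational Problems.* Cambridge.
- L. Orecchia and Z. A. Zhu (2014). Flow-based algorithms for local graph clustering. *SODA*; arXiv:1307.2855.
- J. Park and C. Phillips (1993). Finding minimum-quotient cuts in planar graphs. *STOC*.
- J. Qian and V. Saligrama (2013). Spectral clustering with unbalanced data. arXiv:1302.5134.
- H. Räcke (2008). Optimal hierarchical decompositions for congestion minimization in networks. *STOC*.
- T. Saranurak and D. Wang (2019). Expander decomposition and pruning: faster, stronger, and simpler. *SODA*.

## Appendix: Proofs of Theorems

The theorems are proved first. Lemmas 6–9 and the proof of Proposition 1 follow.

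**Proof of Theorem 2:**

Step (1) takes polynomial time by Lemma 6. By Lemma 8, each repetition inside Peel removes a node from $B$, and that node is absent from all later $K_j$. So Core uses $O(n+\log(1/m_{\min}))$ minimum cuts. This gives the running time.

Let $S$ be almost minimal with $\mathrm{Cut}(S)\le F$. By Lemma 6 some union of cells $A$ has $m(A\triangle S)\le\varepsilon$. The objective (6) is at most $2F$ at $X=S$. Hence $m(A'\triangle A)\le2\varepsilon$, and
$$\mathrm{Cut}(A')\le2F,\qquad m(A'\triangle S)\le3\varepsilon\le2^{-q}.$$
The rest of the proof has two steps.

*1. The core lies in $S$.* We claim that $m(K_j\setminus S)\le2^{-j}$. This holds for $j=q$ because $K_q\subseteq A'$. Suppose it holds for $j$. Then $K_{j+1}\setminus S\subseteq K_j\setminus S$ has mass at most $2^{-j}$, so (3), Lemma 8(b) and (5) give
$$m(K_{j+1}\setminus S)\le\frac{\tau_j}{F}\,\mathrm{Cut}(K_{j+1}\setminus S)\le\frac{\tau_j}{F}\cdot\frac{5M}{\theta_j}\,2^{-j}=2^{-j-1}.$$
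At the final index $2^{-j}<m_{\min}$, so $L\setminus S$ is empty.

*2. The core is most of $A'$.* Put $\Psi_j=\mathrm{Cut}(K_j)+M\,m(A'\setminus K_j)$. Since $\Phi(K_q)\le\Phi(A')$, we have $\Psi_q\le\mathrm{Cut}(A')\le2F$. Lemma 8(a) gives $(1-\theta_j)\Psi_{j+1}\le\Psi_j$. Also $\prod_{j\ge q}(1-\theta_j)\ge1-\sum_{j\ge q}\theta_j\ge1/2$. Thus $\Psi_j\le4F$ throughout, and $m(A'\setminus L)\le4F/M=\gamma/5$.

The same two steps applied to $V\setminus A'$ and $\bar S$ give $S\subseteq U$ and $m(U\setminus A')\le\gamma/5$. So the pair $(L,U)$ is kept. ∎

**Proof of Theorem 3:**

Let $S'$ minimize $\mathrm{Cut}(Y)+M\,m(Y\triangle S)$ over $Y\subseteq V$. Comparison with $Y=S$ gives $\mathrm{Cut}(S')\le\mathrm{Cut}(S)$ and $m(S'\triangle S)\le F/M=\gamma/20$. For every $Y$,
$$\mathrm{Cut}(S')\le\mathrm{Cut}(Y)+M\big(m(Y\triangle S)-m(S'\triangle S)\big)\le\mathrm{Cut}(Y)+M\,m(Y\triangle S').$$
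So $S'$ is almost minimal, and Theorem 2 gives a pair with $L\subseteq S'\subseteq U$. The minimum cut $X'$ for this pair satisfies $\mathrm{Cut}(X')\le\mathrm{Cut}(S')$ and $m(X'\triangle S')\le2\gamma/5$. By the scanning order, some $X\in\mathcal L$ has $\mathrm{Cut}(X)\le\mathrm{Cut}(X')$ and $m(X\triangle X')\le\gamma/2$. The three distances sum to less than $\gamma$.

It remains to bound $|\mathcal L|$. Every member has cut value at most $F$. By Lemma 6 and averaging, there is one recorded partition such that at least half of the members lie within $\varepsilon$ of a union of its cells. Distinct members are more than $\gamma/2\ge2\varepsilon$ apart, so these unions are distinct. There are at most $2^r$ unions, whence $|\mathcal L|\le2^{r+1}$. ∎

**Proof of Theorem 4:**

The values $\mathrm{OPT}(\delta)$, $h$ and $R$ lie between $\min_ew_e$ and $2\sum_ew_e/m_{\min}$. Run Algorithm 1 with profile $2\tau$ for every power of two $F$ between $\min_ew_e$ and $4\sum_ew_e/m_{\min}$, and pool the outputs. There are polynomially many runs. In one of them $F$ lies between the relevant optimal value and twice that value. The graph is $2\tau$-isoperimetric at that scale, so Theorems 2 and 3 apply to this run.

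(a) Apply Theorem 3 to a minimizer $S$ of (2). The resulting $X$ has $\mathrm{Cut}(X)\le\mathrm{OPT}(\delta)$ and $\mathrm{bal}(X)\ge\mathrm{bal}(S)-\gamma$. For the first claim, return the cheapest listed set with $\mathrm{bal}\ge\delta-\gamma$. For the second, return the cheapest with $\mathrm{bal}\ge\delta$.

(b) Let $S$ be optimal with $m(S)\le1/2-\gamma$. Then $\mathrm{Cut}(S)\le h\le F\le M$. For every $Y$,
$$\mathrm{Cut}(Y)\ge h\,\mathrm{bal}(Y)\ge h\,\mathrm{bal}(S)-h\,m(S\triangle Y)\ge\mathrm{Cut}(S)-M\,m(S\triangle Y).$$
So $S$ is almost minimal. By Theorem 2 some output pair has $S\subseteq U$ and $m(U)\le m(S)+2\gamma/5\le1/2$.

For a given $U$, the minimum of $\mathrm{Cut}(X)/m(X)$ over nonempty $X\subseteq U$ can be computed exactly in polynomial time by parametric minimum cuts (Gallo et al., 1989; Lang and Rao, 2004). Do this for every output $U$ with $0<m(U)\le1/2$. All ratios obtained are Cheeger ratios, and one of them equals $h$.

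(c) Choose $j$ with $\tau_j<1$ and put $v=2^{-j}$. Let $S$ be optimal with $m(S)\le1/2$. If $m(S)\le v$, then (3) gives $R\,m(S)<\mathrm{Cut}(S)\le R\,m(S)$, which is impossible. Hence $m(S)m(\bar S)\ge v/2$.

Run the algorithm with accuracy $\gamma v/4$ in place of $\gamma$. The function $t(1-t)$ is 1-Lipschitz on $[0,1]$, so the set $X$ of Theorem 3 has $m(X)m(\bar X)\ge(1-\gamma/2)\,m(S)m(\bar S)$. Its ratio is at most $R/(1-\gamma/2)\le(1+\gamma)R$. Return the listed set of least ratio. ∎

**Proof of Theorem 5:**

Put $F_n=k^{1+1/d}n^{1-1/d}$. We use the following results of García Trillos (2019; Theorems 2.4, 2.6, 2.7 and Remark 2.8 of the arXiv version). Under the regularity conditions there is a constant $c_d>0$ such that, almost surely:

- **(G1)** If $\mathrm{Cut}(A_n)=O(F_n)$, every subsequence of $(A_n)$ has a further subsequence converging to a set.
- **(G2)** If $A_n$ converges to $D$ along a subsequence, then $\liminf\mathrm{Cut}(A_n)/F_n\ge c_dP(D)$ along it.
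- **(G3)** Every $D$ is the limit of sets $A_n$ with $\mathrm{Cut}(A_n)/F_n\to c_dP(D)$.
- **(G4)** The Cheeger value of $G_n$ is $O(F_n)$. Every subsequence of optimal Cheeger cuts has a further subsequence converging to a minimizer of $P(D)/\min\{\mu(D),1-\mu(D)\}$.

We work on the event where these statements and Lemma 9 hold.

*The algorithm.* For an integer $\omega\ge2$ take $\tau_j=\omega/j^2$ and $\gamma=1/\omega$. In the proof of Theorem 4(a,b), the number $r$ can then be taken to be an explicit increasing function of $\omega$. Let $\omega_n$ be the largest $\omega$ with $r\le\log_2n$, or $2$ if there is none. Then $\omega_n\to\infty$. Perform the runs of that proof with $\omega=\omega_n$, which takes polynomial time. Return the cheapest listed set $\hat X_n$ with $\mathrm{bal}\ge\delta$, and the Cheeger cut of Theorem 4(b). If the graph is disconnected or there is no candidate, return anything.

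By Lemma 9, $G_n$ is connected for large $n$. For any constant $C$ and any $A$ with $m(A)\le2^{-j}$, the lemma also gives $CF_n\,m(A)\le(C/c)\,2^{-aj/d}\,\mathrm{Cut}(A)$. For large $n$ we have $(C/c)2^{-aj/d}\le\omega_n/j^2$ for all $j$. So $G_n$ is eventually $\tau$-isoperimetric at every scale up to $CF_n$. Theorem 3 now yields:

$(*)$ If $\emptyset\ne S_n\ne V$ and $\mathrm{Cut}(S_n)=O(F_n)$, then for large $n$ some listed $X_n$ has $\mathrm{Cut}(X_n)\le\mathrm{Cut}(S_n)$ and $m(X_n\triangle S_n)\le1/\omega_n$.

(a) The infimum (1) is unchanged if we require $\delta<\mu(D)<1-\delta$. Indeed, if $\mu(D)=\delta$, add a small ball of radius $\rho$ around a density point of $\Omega\setminus D$. The mass increases strictly, and $P$ increases by $O(\rho^{d-1})$. The case $\mu(D)=1-\delta$ follows by taking complements.

For such a $D$ with $P(D)<\infty$, apply $(*)$ to the sets in (G3). The resulting $X_n$ are eventually feasible. Hence $\hat X_n$ exists for large $n$, and $\limsup\mathrm{Cut}(\hat X_n)/F_n\le c_dP_\delta$.

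Now let $Y_n$ be either $\hat X_n$ or an exact minimizer of (2). In both cases $Y_n$ is feasible and $\limsup\mathrm{Cut}(Y_n)/F_n\le c_dP_\delta$. By (G1), every subsequence has a further subsequence converging to some $D$, and $\delta\le\mu(D)\le1-\delta$. By (G2), $D$ minimizes (1), and $\mathrm{Cut}(Y_n)/F_n\to c_dP_\delta$. This limit is positive by Lemma 9, which proves (a).

(b) Let $S_n$ be exact minimizers of (2). If $\mathrm{bal}(S_n)\to\delta$ along a subsequence, the previous paragraph produces a minimizer of (1) with a side of mass $\delta$. This is excluded, so $\liminf\mathrm{bal}(S_n)>\delta$. The sets $X_n$ given by $(*)$ are therefore eventually feasible, with $\mathrm{Cut}(X_n)\le\mathrm{OPT}(\delta)$. Hence $\hat X_n$ is optimal.

(c) By (G4), optimal Cheeger cuts satisfy $\limsup\mathrm{bal}<1/2$, and the Cheeger value is $O(F_n)$. The hypotheses of Theorem 4(b) therefore hold for large $n$. ∎

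**Lemma 6.** *Step (1) takes $O(|E|\log n)$ rounds and polynomial time. Suppose $G$ is $\tau$-isoperimetric at scale $F$. Then the step does not abort. Moreover, if $\mathrm{Cut}(S)\le F$ and a recorded partition is drawn with probability proportional to its weight, then with probability at least $1/2$ some union $A$ of its cells has $m(A\triangle S)\le\varepsilon$.*

*Proof.* Under (3), Lemma 7 with lengths $y_e/w_e$ gives
$$\sum_e\xi_e\frac{y_e}{w_e}=\sum_xm(x)\,\mathrm{dist}(x,Z)\le\frac{8T_p}{F}\sum_ey_e\le\frac{\varepsilon}{4F}\sum_ey_e .$$
This says $\sum_ey_eu_e\le\sum_ey_e$, so the step does not abort.

On any input, each completed round multiplies $\sum_ey_e$ by at most $1+s$. Index the completed rounds by $t$ and let $\sigma=\sum_ts_t$. Since $1+z\ge2^z$ on $[0,1]$, we have $2^{\sum_ts_tu_e^t}\le y_e\le|E|\exp(\sigma)$. Thus
$$\sum_ts_tu_e^t\le\log_2|E|+\sigma/\ln2\qquad\text{for every edge } e. \tag{7}$$
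In each round either $s_t=1$, or $s_tu_e^t=1$ for some $e$. Since $\sigma=O(\log n)$, (7) bounds the number of rounds by $O(|E|\log n)$. Each $\xi_e$ is a sum of input masses. So the factors $1+s_tu^t_e$ have polynomial bit length uniformly in $t$, and their products $y_e$ have polynomial bit length too.

At the end $\sigma\ge2\log_2|E|$. By (7) the weighted mean of $u_e$ is then at most $1/2+1/\ln2<2$. Given a partition, let $A$ be the union of the cells whose centers lie in $S$. The path of each node of $A\triangle S$ uses an edge between $S$ and $\bar S$. Summing over these edges,
$$\mathbb E\,m(A\triangle S)\le\sum_e\mathbb E\,\xi_e=\frac{\varepsilon}{4F}\sum_ew_e\,\mathbb E\,u_e\le\frac{\varepsilon}{2F}\,\mathrm{Cut}(S)\le\frac\varepsilon2 .$$
Markov's inequality finishes the proof. ∎

**Lemma 7.** *Suppose $G$ is $\tau$-isoperimetric at scale $F$. For any positive edge lengths $\ell_e$, the deletion rule of step (1) ends with*
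$$\sum_xm(x)\,\mathrm{dist}(x,Z)\le\frac{8T_p}{F}\,W,\qquad W=\sum_ew_e\ell_e .$$

*Proof.* Consider a deletion made when $2^{j+1}<|Z|\le2^{j+2}$, where $j\ge p$. For $z\in Z$ let
$$g_z(x)=\mathrm{dist}(x,Z\setminus\{z\})-\mathrm{dist}(x,Z)\ge0 .$$
Deleting $z$ costs $\sum_xm(x)g_z(x)$. We have $g_z(x)>0$ only if $z$ is the unique nearest center of $x$, so the functions $g_z$ have disjoint supports. Each is 2-Lipschitz, and at most two of them are nonzero at the ends of a given edge. Writing $TV(g)=\sum_{xy\in E}w_{xy}|g(x)-g(y)|$, we obtain $\sum_zTV(g_z)\le4W$.

Fewer than $2^j$ of the supports have mass above $2^{-j}$. So more than $2^j$ have mass at most $2^{-j}$, and for one of these $TV(g_z)\le4W/2^j$. Applying (3) to the level sets of this $g_z$ gives
$$\sum_xm(x)g_z(x)=\int_0^\infty m(\{g_z>t\})\,dt\le\frac{\tau_j}{F}\int_0^\infty\mathrm{Cut}(\{g_z>t\})\,dt=\frac{\tau_j}{F}\,TV(g_z)\le\frac{4\tau_jW}{2^jF}.$$
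The deletion actually made costs no more. At most $2^{j+1}$ deletions occur for each $j$, and the initial cost is zero. Summing over $j\ge p$ proves the lemma. ∎

**Lemma 8.** *Let $K$ be tight and $\theta\in(0,1/2]$. Each repetition in $\mathrm{Peel}(K,\theta)$ strictly shrinks $B$. The output $K'\subseteq K$ is tight and satisfies:*

*(a) $(1-\theta)\big(\mathrm{Cut}(K')+M\,m(K\setminus K')\big)\le\mathrm{Cut}(K)$;*

*(b) $\mathrm{Cut}(K'\setminus S)\le\dfrac{5M}{\theta}\,m(K\setminus S)$ for every almost minimal $S$.*

*Proof.* At a repetition, tightness gives $\Phi_B(X)<\Phi(K)\le\Phi(X)$. So $w(B\cap X,B\setminus X)>0$, and $B\cap X\ne B$. The output is tight by the definition of Tighten.

(a) We show that the loop preserves the property
$$(1-\theta)\,w(D,B)+M\,m(D)\le w\big(D,V\setminus(B\cup D)\big)\qquad\text{for all } D\subseteq K\setminus B. \tag{8}$$
It is trivial when $B=K$. Suppose it holds for $B$. Let $X$ minimize $\Phi_B$ over subsets of $K$, let $B'=B\cap X$, and let $D\subseteq K\setminus B'$. Put
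$$D_1=D\setminus X,\qquad D_2=D\cap X,\qquad O=V\setminus(B'\cup D).$$
The sets $B',D_1,D_2,O$ partition $V$, and $D_2$ is disjoint from $B$.

Let $w_B$ denote the discounted weights. The inequality $\Phi_B(X)\le\Phi_B(X\cup D_1)$ reads
$$w_B(D_1,X)+M\,m(D_1)\le w_B\big(D_1,V\setminus(X\cup D_1)\big).$$
Here $X\supseteq B'\cup D_2$ and $V\setminus(X\cup D_1)\subseteq O$. Also $(1-\theta)w\le w_B\le w$, and edges at $D_2$ are not discounted. Hence
$$(1-\theta)\,w(D_1,B')+w(D_1,D_2)+M\,m(D_1)\le w(D_1,O). \tag{9}$$
Next apply (8) for $B$ to the set $D_2$. Since $B'\subseteq B$ and $V\setminus(B\cup D_2)\subseteq O\cup D_1$, we get
$$(1-\theta)\,w(D_2,B')+M\,m(D_2)\le w(D_2,O)+w(D_1,D_2). \tag{10}$$
Adding (9) and (10) cancels $w(D_1,D_2)$ and gives (8) for $B'$.

From now on $B$ is the final set. Take $D=K\setminus B$ in (8), and add the inequality $(1-\theta)w(B,\bar K)\le w(B,\bar K)$. This yields
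$$(1-\theta)\,\mathrm{Cut}(B)+M\,m(K\setminus B)\le\mathrm{Cut}(K).$$
Also $\Phi(K')\le\Phi(B)$, that is, $\mathrm{Cut}(K')+M\,m(B\setminus K')\le\mathrm{Cut}(B)$. These two inequalities imply (a).

(b) The loop has stopped, so $\Phi_B(K\cap S)\ge\Phi(K)$. Using this, then submodularity of Cut, then almost minimality of $S$, we find
$$\begin{aligned}
\theta\,w(B\cap S,B\setminus S)&\le\mathrm{Cut}(K\cap S)-\mathrm{Cut}(K)+M\,m(K\setminus S)\\
&\le\mathrm{Cut}(S)-\mathrm{Cut}(K\cup S)+M\,m(K\setminus S)\\
&\le2M\,m(K\setminus S).
\end{aligned} \tag{11}$$
Let $D=K'\setminus S$. Since $K'$ is tight, $\Phi(K')\le\Phi(K'\cap S)$. This means
$$w(D,V\setminus K')\le w(D,K'\cap S)+M\,m(D).$$
Therefore, using $K'\subseteq B\subseteq K$,
$$\mathrm{Cut}(D)\le2\,w(D,K'\cap S)+M\,m(D)\le2\,w(B\setminus S,B\cap S)+M\,m(K\setminus S).$$
By (11) this is at most $(4/\theta+1)M\,m(K\setminus S)$, which proves (b). ∎

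**Lemma 9.** *Under the regularity conditions there is $c>0$ such that almost surely, for all large $n$, every node set $A$ of $G_n$ with $m(A)\le1/2$ satisfies*
$$\mathrm{Cut}(A)\ge c\,F_n\,m(A)^{1-a/d},\qquad F_n=k^{1+1/d}n^{1-1/d}.$$

*Proof.* The positive constants $c,C$ depend only on $\Omega$ and $f$, and may change from line to line. Let $\rho=c_0(k/n)^{1/d}$, with $c_0$ so small that every ball of radius $5\rho$ has $\mu$-mass at most $k/(2n)$. Fix a maximal $\rho$-separated set $\{z_i\}\subset\Omega$, with Voronoi cells $Q_i\subseteq\Omega$. Then
$$B(z_i,\rho/2)\cap\Omega\subseteq Q_i\subseteq B(z_i,\rho).$$
Since $\Omega$ is Lipschitz and $\rho\to0$, each cell has volume at least $c\rho^d$. In particular there are $O(n/k)$ cells.

By Chernoff's bound, with probability $1-O(n)\exp(-ck)$ every cell contains at least $ck$ sample points, and every ball $B(z_i,5\rho)$ contains at most $k$. As $k/\log n\to\infty$, the Borel–Cantelli lemma shows that this holds almost surely for all large $n$.

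Call two cells *neighbors* if $|z_i-z_j|\le2\rho$. Take sample points $x\in Q_i$ and $y\in Q_j$ in equal or neighboring cells. The closed ball of radius $|x-y|$ around $x$ lies in $B(z_i,5\rho)$. So $x$ and $y$ are adjacent in $G_n$.

Call a cell *heavy* if at least half of its sample points lie in $A$, and *light* otherwise. Let $Y$ be the set of sample points in heavy cells. There are two cases.

*Case 1: $|A\triangle Y|\ge|A|/2$.* Each point of $A\triangle Y$ has at least $ck/2$ cut edges within its own cell. For nonempty $A$ we have $n/k\ge n^a\ge m(A)^{-a}$. Hence
$$\mathrm{Cut}(A)\ge ck|A|=cF_n(n/k)^{1/d}\,m(A)\ge cF_n\,m(A)^{1-a/d}.$$

*Case 2: $|A\triangle Y|<|A|/2$.* Since $|A|\le n/2$, both $|Y|$ and $n-|Y|$ are at least $|A|/2$. Each cell holds at most $k$ points. So the union $D$ of the heavy cells and its complement in $\Omega$ both have volume at least $c\rho^d|A|/k$.

The relative isoperimetric inequality for bounded connected Lipschitz domains (Ambrosio et al., 2000) states that the perimeter of $D$ in $\Omega$ is at least $c\min\{\mathrm{vol}(D),\mathrm{vol}(\Omega\setminus D)\}^{1-1/d}$. Here this is at least $c\rho^{d-1}(|A|/k)^{1-1/d}$.

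The boundary of $D$ in $\Omega$ is covered by the faces between neighboring heavy and light cells. Each face lies in a hyperplane and in a ball of radius $\rho$, so it has area at most $C\rho^{d-1}$. There are thus at least $c(|A|/k)^{1-1/d}$ such pairs of cells. Each pair contributes at least $ck^2$ cut edges, and different pairs contribute different edges. Therefore
$$\mathrm{Cut}(A)\ge ck^2(|A|/k)^{1-1/d}=cF_n\,m(A)^{1-1/d}\ge cF_n\,m(A)^{1-a/d}. \qquad ∎$$

**Proof of Proposition 1:**

We reduce from minimum bisection, which is NP-hard (Garey et al., 1976). Let $H$ be an unweighted graph on an even number $N\ge4$ of nodes, with minimum bisection value $\beta\le N^2/4$. Choose $n\ge N^2$, of order $N^2$, such that $\delta n$ is an integer larger than $N$.

Add to $H$ two cliques $V_1,V_2$ of sizes $\delta n-N/2$ and $(1-\delta)n-N/2$, with edge weights $16NW$. Join each node of $H$ to one node of $V_1$ with weight $W$, and to one node of $V_2$ with weight $W+b$. The positive numbers $W,b$ are chosen below. For $X\subseteq V(H)$,
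$$\mathrm{Cut}(V_1\cup X)=NW+b|X|+\mathrm{Cut}_H(X). \tag{12}$$

Let $0<m(A)\le1/2$. Then $A$ cannot contain both cliques. If it splits a clique or separates the two cliques, then $\mathrm{Cut}(A)\ge NW$. Otherwise $A\subseteq V(H)$, and $\mathrm{Cut}(A)\ge W|A|\ge W\sqrt{n\,m(A)}$. In all cases $\mathrm{Cut}(A)\ge NW\sqrt{m(A)}$. So the graph is $\tau$-isoperimetric at every scale up to $16NW$.

(a) Take $W=b=N^2$. A feasible cut that splits no clique has a side $V_1\cup X$ with $|X|\ge N/2$, and $|X|=N/2$ is feasible. Since $b>\beta$, (12) shows that the best such cut has value $NW+bN/2+\beta\le2NW$. Splitting a clique costs more. So this value is $\mathrm{OPT}(\delta)$, and it determines $\beta$.

(b) Take $\delta=1/4$, $n=4N^2$, $b=N^2n/2$ and $W=N(3n^2/16-nN/4)$. Then $16NW\ge2N^2n^2$. If $|X|=N/2+u$, the product of the sizes of $V_1\cup X$ and its complement is
$$\Pi=3n^2/16+nu/2-u^2\le n^2/4 .$$
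By (12) the RCut value of $V_1\cup X$ equals
$$N^2n^2+\frac{n^2}{\Pi}\big(N^2u^2+\mathrm{Cut}_H(X)\big).$$
The second term is at least $4N^2$ when $u\ne0$. When $u=0$ it is $\tfrac{16}{3}\mathrm{Cut}_H(X)\le\tfrac43N^2$. So the best cut of this form has $u=0$ and value $N^2n^2+\tfrac{16}{3}\beta<16NW$.

Every other cut either splits a clique, or has a side inside $V(H)$ and hence RCut value at least $Wn$. In both cases its RCut value is at least $16NW$. Thus $R=N^2n^2+\tfrac{16}{3}\beta$, and every optimal set has $\mathrm{bal}=1/4$. ∎
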